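# The Exact Estimation Error of Kernel Quantile Regression with the Data Sparsity Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel estimator can be made sparse by restricting its coefficients to an $L_1$ ball of radius $s$. For quantile regression with $n$ observations, Zhang, Liu and Wu (2016) bounded the estimation error of this method by $O_P(sn^{-1/2}\log n)$, and standard Rademacher bounds remove the logarithm. We show that the linear dependence on $s$ can be replaced by a square root, with no additional assumption. For bounded kernels and responses with a bounded first absolute moment, the worst-case expected estimation error is of exact order
$$\min\left[\frac{s}{\sqrt n},\ \sqrt{\frac sn}\left\{\log n\cdot\log\Big(3+\frac{s}{\sqrt{\log n}}\Big)\right\}^{1/4}\right],\qquad 0<s\le \frac n{\log n}.$$
No estimator obeying the same constraint has a smaller order. The error vanishes uniformly if and only if $s=o(n/\log n)$, whereas the squared norm method requires $s=o(\sqrt n)$. Under a standard noise condition we also obtain the sharp rate $(s^2n^{-2}\log n)^{1/3}$ for $1\le s\le\sqrt n$, again for every bounded kernel.

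**Keywords:** kernel learning, localization, minimax rate, quantile regression, sparsity

## 1. Introduction

Quantile regression describes how the distribution of a response changes with the predictors (Koenker and Bassett, 1978). When this dependence is nonlinear, one often fits a function in a Reproducing Kernel Hilbert Space (RKHS). The fit is a linear combination of kernel functions centered at the observations, and with the squared norm penalty it typically uses all of them. Zhang et al. (2016) studied an $L_1$ bound on the coefficients, which they called the data sparsity constraint. Their main theorem gives the same rate $sn^{-1/2}\log n$ for the estimation errors of the two methods. They left open whether localization leads to a faster rate.

Two kinds of improvement are available in the literature. First, the Rademacher bound for an RKHS ball gives the rate $sn^{-1/2}$ for every bounded kernel (Bartlett and Mendelson, 2002; Takeuchi et al., 2006). To our knowledge, this is the best published rate under the assumptions of Zhang et al. (2016). Second, faster rates are known when a noise condition is combined with a capacity condition, such as decay of eigenvalues or entropy numbers (see, for example, Bartlett et al., 2005; Steinwart and Christmann, 2011; Schölpple et al., 2026). Coefficient penalties were analyzed in this way by Shi et al. (2011, 2019) for least squares, and by Shi et al. (2014) for quantile regression with Gaussian kernels.

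These analyses work with a fixed class in which the kernel functions may be centered anywhere. For a general kernel, such a class can be an entire RKHS ball, and then the benefit of the $L_1$ constraint disappears. In this paper we keep the fact that there are only $n$ centers, and combine it with positive semidefiniteness of the kernel. This determines the worst-case estimation error up to a constant factor. When $s$ grows like a power of $n$, its order is $\sqrt{s\log(n)/n}$. For instance, at $s=\sqrt n$ the earlier general bounds do not tend to zero, while the new one is $n^{-1/4}\sqrt{\log n}$.

Several ideas in the proofs come from earlier work. The closest in spirit is the calculation of entropy numbers by factoring an operator on $\ell_1$ through a Hilbert space (Carl, 1985; Smola et al., 2000; Williamson et al., 2000). That method already yields an empirical entropy of order $s/\epsilon$ at scale $\epsilon$, up to logarithms. We exploit the same factorization directly, through an iterated resolvent decomposition that gives the exact logarithmic factors. Removing part of the noise before applying Hölder's inequality is a device used for the Lasso by Dalalyan et al. (2017). We localize with offset processes (Liang et al., 2015; Kanade et al., 2022), and handle the dependence of the class on the data by pooling with a ghost sample (Gat, 2001; Cannon et al., 2002).

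Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their scope. The proofs are given in the appendices.

## 2. Methodology

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $Z=(X,Y)\in\mathbb R^p\times\mathbb R$, where $n\ge3$. Fix $\tau\in(0,1)$, and define the check loss, the risk and the risk difference by
$$\rho_\tau(u)=\max\{\tau u,(\tau-1)u\},\qquad R(f)=E\rho_\tau(Y-f(X)),\qquad e(f_1,f_2)=R(f_1)-R(f_2).$$
The risk is minimized by the conditional $\tau$-quantile $f_{\rm true}$.

The risks of bounded functions are finite exactly when $E|Y|<\infty$. Throughout, we normalize this to
$$E|Y|\le1.$$
If instead $E|Y|\le M$, rescaling turns a bound $r(s)$ into $Mr(s/M)$.

By a *kernel* we mean a measurable positive semidefinite function $K$ with $K(x,x)\le1$ and a separable RKHS $\mathcal H$, as in Zhang et al. (2016). The data sparsity estimator $\hat f_n$ is any measurable minimizer of $n^{-1}\sum_i\rho_\tau(Y_i-f(X_i))$ over
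$$\mathcal F_n(s)=\Big\{b+\sum_{i=1}^n\alpha_iK(X_i,\cdot):\ |b|+\sum_{i=1}^n|\alpha_i|\le s\Big\}.$$
All functions in $\mathcal F_n(s)$ are bounded by $s$. The squared norm estimator $\tilde f_n$ minimizes the same criterion over the larger class
$$\mathcal B(s)=\{b+f':\ b^2+\|f'\|_{\mathcal H}^2\le s^2\}.$$

Let $f_n^{(s)}$ minimize $R$ over $\mathcal F_n(s)$. Let $f^{(\infty)}$ denote the best function in the limiting class of Zhang et al. (2016); only its risk is used here. Then
$$e(\hat f_n,f^{(\infty)})=e(\hat f_n,f_n^{(s)})+d_{n,s},\qquad d_{n,s}=e(f_n^{(s)},f^{(\infty)}).$$
The two terms are the estimation error and the approximation error.

Unless stated otherwise, the positive constants $c$, $C$ and $n_0$ depend only on $\tau$ and may change from line to line.

## 3. Statistical Theory

We first bound the estimation error without any condition on the noise, and show that the bound cannot be improved. We then turn to fast rates and to the comparison with the squared norm method.

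### 3.1 Asymptotic Results and Finite Sample Error Bounds

Write
$$L=\log n,\qquad \ell_{n,s}=\big\{L\log(3+s/\sqrt L)\big\}^{1/2},\qquad r_n(s)=\sqrt{\frac{s\min(s,\ell_{n,s})}{n}}.$$

**Theorem 1** *For every kernel, every distribution with $E|Y|\le 1$, and every $0<s\le n/\log n$,*
$$E\,e(\hat f_n,f_n^{(s)})\le C\,r_n(s).\tag{1}$$
*In particular, $e(\hat f_n,f^{(\infty)})=d_{n,s}+O_P(r_n(s))$. Moreover, for all $s>0$ and $t>0$, with probability at least $1-2\exp(-t)$,*
$$e(\hat f_n,f_n^{(s)})\le C\left\{\sqrt{\frac{s(\ell_{n,s}+t)}n}+\frac{s(\ell_{n,s}+t)}n\right\}.\tag{2}$$

**Remark 2** In the range of (1) we have $r_n(s)\le2\sqrt{s\log(n)/n}$. Also, $r_n(s)=o(s/\sqrt n)$ as soon as $s/\sqrt{\log n}\to\infty$. This changes the balance between the two errors. Suppose, for example, that $d_{n,s}=O_P(s^{-\beta})$ for the radii considered. The bound $s/\sqrt n$ then gives the overall rate $n^{-\beta/(2\beta+2)}$, while Theorem 1 gives $(\log(n)/n)^{\beta/(2\beta+1)}$.

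### 3.2 A Matching Lower Bound

Both logarithms in $r_n(s)$ are necessary. Below, an estimator in $\mathcal F_n(s)$ is any measurable rule for choosing coefficients that satisfy the constraint.

**Theorem 3** *Let $n\ge n_0$ and $s>0$. There is a kernel such that, for every estimator $\bar f$ in $\mathcal F_n(s)$, some distribution with $Y\in\{0,1\}$ satisfies*
$$E\,e(\bar f,f_n^{(s)})\ge c\,r_n\big(\min(s,n/\log n)\big).$$

Thus, for $0<s\le n/\log n$, the supremum of $E\,e(\hat f_n,f_n^{(s)})$ over kernels and distributions is of exact order $r_n(s)$.

### 3.3 Fast Rates

By Theorem 3, a uniform rate faster than $n^{-1/2}$ at fixed $s$ needs a further assumption. A condition on the noise, of the type used by Steinwart and Christmann (2011), suffices when the approximation error is small. Let $F_x$ be the conditional distribution function of $Y$ given $X=x$.

**Assumption A:** There is $c_0\in(0,1]$ such that $|F_x(f_{\rm true}(x)+v)-\tau|\ge c_0|v|$ for almost every $x$ and all $|v|\le1$.

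This holds if the conditional densities are uniformly bounded below on a neighborhood of fixed length around the quantile.

**Theorem 4** *Suppose that Assumption A holds. For every kernel, $s\ge1$ and $t>0$, with probability at least $1-2\exp(-t)$,*
$$e(\hat f_n,f_{\rm true})\le2e(f_n^{(s)},f_{\rm true})+C\left\{\Big(\frac{s^2\log n}{n^2}\Big)^{1/3}+\frac{s(\log n+t)}n\right\},$$
*where $C$ depends only on $c_0$.*

For fixed $t$ and $s\le n/\log^2n$, the first term in braces dominates. At fixed $s$ its order is $n^{-2/3}(\log n)^{1/3}$, regardless of the dimension and of the eigenvalues of the kernel.

### 3.4 Comparison with the Squared Norm Method

The next theorem shows that this fast rate is sharp, and that it fails on an RKHS ball.

**Theorem 5** *Let $n\ge n_0$ and $1\le s\le\sqrt n$. Consider models $Y=f_{\rm true}(X)+\varepsilon$ with $E|Y|\le1$, where $\varepsilon$ is independent of $X$ and has a suitable normal distribution depending only on $\tau$.*

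*(a) There is a kernel such that, for every estimator $\bar f$, one of these models has $f_{\rm true}\in\mathcal F_n(s)$ with probability at least $1-1/n$ and*
$$E\,e(\bar f,f_{\rm true})\ge c\,(s^2n^{-2}\log n)^{1/3}.$$

*(b) Let $K$ be a Gaussian or Laplacian kernel on $\mathbb R^p$. For every estimator $\bar f$, one of these models has $f_{\rm true}\in\mathcal B(s)$ and*
$$E\,e(\bar f,f_{\rm true})\ge c\,s/\sqrt n.$$

In part (a), $E\,e(f_n^{(s)},f_{\rm true})\le1/n$, because $R(f_n^{(s)})\le R(0)\le1$. The lower bound therefore matches Theorem 4.

**Corollary 6** *Let $s=s_n$, and take the supremum of the expected estimation error over all kernels and all distributions with $E|Y|\le1$. For $\hat f_n$, it tends to zero if and only if $s_n=o(n/\log n)$. For $\tilde f_n$, with the error measured against $\inf_{\mathcal B(s)}R$, it tends to zero if and only if $s_n=o(\sqrt n)$.*

## 4. Discussion

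Theorems 1 and 4 answer the localization question of Zhang et al. (2016) affirmatively. Together with the lower bounds, they show that the worst-case estimation errors of the two methods have different orders.

The results concern estimation error. At the same radius, $\mathcal F_n(s)$ can have a larger approximation error than $\mathcal B(s)$, so it does not follow that one method always predicts better. The lower bounds are worst-case statements: the distributions, and the kernels in Theorems 3 and 5(a), depend on $n$ and $s$. A particular smooth kernel on a bounded domain can have faster rates.

## Appendix A. Proof of Theorem 1

We prove three lemmas, which also serve for Theorem 4. For $B\in\{0,1\}$, define
$$\omega_0(v)=|v|,\qquad \omega_1(v)=\min(|v|,v^2).$$
Each $\omega_B$ is even and 2-Lipschitz, and $\sqrt{\omega_B}$ is increasing and concave on $[0,\infty)$. Hence
$$\omega_B(v+v')\le2\omega_B(v)+2\omega_B(v').\tag{3}$$
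Considering $|v|\ge B$ and $|v|<B$ separately also gives
$$v^2\le(2s+B)\,\omega_B(v)\quad\text{if }|v|\le2s,\tag{4}$$
$$uv-a\,\omega_B(v)\le Bu^2/(4a)\quad\text{if }|u|\le a.\tag{5}$$

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. We use the contraction inequality in the following form (Meir and Zhang, 2003). If $\mathcal T\subset\mathbb R\times\mathbb R^n$ is bounded and each $\varphi_i$ is $\kappa$-Lipschitz, then
$$E\sup_{(b,t)\in\mathcal T}\Big\{b+\sum_i\sigma_i\varphi_i(t_i)\Big\}\le E\sup_{(b,t)\in\mathcal T}\Big\{b+\kappa\sum_i\sigma_it_i\Big\}.\tag{6}$$

The first lemma is the main step.

**Lemma 7** *Let $\phi_1,\dots,\phi_n$ lie in the unit ball of a Hilbert space. Let $V$ be the convex hull of at most $n^3$ vectors of norm at most $S$. For $a>0$ and $\Lambda\ge\log(3+a\sqrt{n/L})$,*
$$E\sup_{v\in V}\sum_{i=1}^n\big\{\sigma_i\langle v,\phi_i\rangle-a\,\omega_B(\langle v,\phi_i\rangle)\big\}\le\frac{7S\sqrt{L\Lambda}}a+\frac{naB}{4\Lambda}.$$

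**Proof of Lemma 7:** We first replace $\sigma$ by a standard Gaussian vector $\xi$. We will split $\xi$ into a part with coordinates bounded by $a$, which the offset absorbs, and a part that is nearly orthogonal to the class.

Put $Tv=(\langle v,\phi_i\rangle)_{i\le n}$ and $G=TT^*$. The matrix $G$ is positive semidefinite, with $G_{ii}\le1$. For $k\ge0$, let
$$a_k=2^{-k-1}a,\qquad\lambda_k=(k+1)\Lambda/a_k^2,\qquad A_k=G(G+\lambda_kI)^{-1}.$$
Since $(x+\lambda)^2\ge4\lambda x$, the spectral theorem gives $A_k^2\preceq G/(4\lambda_k)$ and $(I-A_k)G(I-A_k)\preceq(\lambda_k/4)I$. Therefore
$$(A_k^2)_{ii}\le\frac1{4\lambda_k},\qquad\|(I-A_k)T\|\le\frac{\sqrt{\lambda_k}}2.\tag{7}$$

Start with $\xi^{(0)}=\xi$. Let $u^{(k)}$ be obtained by clipping each coordinate of $A_k\xi^{(k)}$ to $[-a_k,a_k]$, and set
$$\xi^{(k+1)}=A_k\xi^{(k)}-u^{(k)}.$$
Both $A_k$ and coordinatewise soft thresholding are odd and 1-Lipschitz. So is the map $\xi\mapsto\xi^{(k)}$. By (7), the variable $W=(A_k\xi^{(k)})_i$ is an odd function of $\xi$ with Lipschitz constant at most $(4\lambda_k)^{-1/2}$. It has mean zero, and Gaussian concentration gives $\Pr(|W|>x)\le2\exp(-2\lambda_kx^2)$. Thus, for $b\ge0$,
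$$E(|W|-b)_+^2\le\int_0^\infty4x\exp\{-2\lambda_k(b^2+x^2)\}\,dx=\frac{\exp(-2\lambda_kb^2)}{\lambda_k}.\tag{8}$$
Applying this at index $k-1$ with $b=a_{k-1}$ yields
$$E\|\xi^{(k)}\|\le\sqrt{n/\lambda_{k-1}}\,\exp(-k\Lambda),\qquad k\ge1.\tag{9}$$
These bounds are summable, so $\xi^{(k)}\to0$ almost surely.

Let $u=\sum_{k\ge0}u^{(k)}$. Then $|u_i|\le a$, and (8) with $b=0$ gives
$$(Eu_i^2)^{1/2}\le\sum_k\lambda_k^{-1/2}\le a/\sqrt\Lambda.$$
Summing the identities $\xi^{(k)}=(I-A_k)\xi^{(k)}+u^{(k)}+\xi^{(k+1)}$, we obtain
$$\langle\xi,Tv\rangle=\langle u,Tv\rangle+\langle\xi,(I-A_0)Tv\rangle+\sum_{k\ge1}\langle\xi^{(k)},(I-A_k)Tv\rangle.$$
We bound the three terms in turn.

For the first term, (5) gives
$$E\sup_{v\in V}\Big\{\langle u,Tv\rangle-a\sum_i\omega_B((Tv)_i)\Big\}\le\frac B{4a}\sum_iEu_i^2\le\frac{naB}{4\Lambda}.$$

The supremum of the second term is a maximum of at most $n^3$ centered Gaussian variables. By (7), their standard deviations are at most $S\sqrt\Lambda/a$. Its expectation is therefore at most $S\sqrt{6L\Lambda}/a$.

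For the third term, use (7), (9) and $\lambda_k/\lambda_{k-1}\le8$. Its expected supremum is at most
$$S\sqrt{2n}\sum_{k\ge1}\exp(-k\Lambda)=\frac{S\sqrt{2n}}{\exp(\Lambda)-1}\le\frac{S\sqrt{2L}}a.$$

Since $\Lambda\ge1$ and $\sqrt6+\sqrt2<4$, the Gaussian version of the lemma holds with 4 in place of 7.

Finally, write $\xi_i=\sigma_i|\xi_i|$ and $\mu=E|\xi_i|=\sqrt{2/\pi}$. By Jensen's inequality, the expectation in the lemma is at most $\mu^{-1}$ times its Gaussian version with $a$ replaced by $\mu a$. The claim follows from $4\mu^{-2}<7$. □

The second lemma is a form of the convex infimum convolution inequality of Maurey (1991). We include a proof for completeness.

**Lemma 8** *For every nonempty bounded $\mathcal T\subset\mathbb R\times\mathbb R^n$,*
$$E\exp\Big[\sup_{(b,t)\in\mathcal T}\{b+\langle\sigma,t\rangle-\|t\|^2\}\Big]\le\exp\Big[E\sup_{(b,t)\in\mathcal T}\{b+\langle\sigma,t\rangle\}\Big].$$

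**Proof of Lemma 8:** By approximation, we may take $\mathcal T$ finite. Consider first one dimension, and let $\mu$ be the expectation on the right. Let $(b_\pm,t_\pm)$ attain the supremum on the left at $\sigma=\pm1$, and put $u_\pm=b_\pm\pm t_\pm-\mu$. Then $u_++u_-\le0$. Also $b_\pm\le\mu$, so $u_\pm\le|t_\pm|$.

We must show that the average of $\exp(u_\pm-t_\pm^2)$ is at most 1. This is clear if $u=\max(u_+,u_-)\le0$. Otherwise the average is at most
$$\tfrac12\{\exp(u-u^2)+\exp(-u)\}=\exp(-u^2/2)\cosh(u-u^2/2).$$
For $u\ge1$, the left expression is at most 1. For $0<u<1$, the right expression is at most $\exp(-u^2/2)\cosh u\le1$.

For the induction step, associate with each map $(b,t):\{\pm1\}^{n-1}\to\mathcal T$ the pair
$$b'=E\Big(b+\sum_{i<n}\sigma_it_i\Big),\qquad t'=Et_n.$$
Condition on $\sigma_n$. The induction hypothesis and $Et_n^2\ge t'^2$ bound the conditional expectation of the exponential by $\exp\max(b'+\sigma_nt'-t'^2)$, where the maximum is over these maps. Now apply the one-dimensional case, noting that $E\max(b'+\sigma_nt')=E\max_{\mathcal T}\{b+\langle\sigma,t\rangle\}$. □

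Write $P$ for the law of $Z$ and $P_n$ for the empirical measure.

**Lemma 9** *Let $g$ be a fixed measurable function of $z=(x,y)$ with $|g|\le s$, and put $w_f(z)=\omega_B(f(x)-g(z))$. Let $0<a\le1$, $\Lambda\ge\log(3+a\sqrt{n/L})$ and $t>0$. With probability at least $1-2\exp(-t)$,*
$$e(\hat f_n,f_n^{(s)})\le a\big(Pw_{\hat f_n}+Pw_{f_n^{(s)}}\big)+C\left\{\frac{s\sqrt{L\Lambda}+(s+B)t}{na}+\frac{aB}\Lambda\right\},$$
*where $C$ is an absolute constant.*

**Proof of Lemma 9:** Put $\zeta_f(z)=\rho_\tau(y-f(x))-\rho_\tau(y-g(z))$. Fix a sign, let $\chi_f=\pm\zeta_f-(a/2)w_f$, and define
$$\Delta=n\sup_{f\in\mathcal F_n(s)}\{\pm(P-P_n)\zeta_f-aPw_f\}=n\sup_{f\in\mathcal F_n(s)}\Big\{(P-P_n)\chi_f-\frac a2(P+P_n)w_f\Big\}.$$
The value $\chi_f(z)$ is a 2-Lipschitz function of $f(x)$ that vanishes when $f(x)=g(z)$. By (4),
$$\chi_f^2\le4(2s+B)w_f.\tag{10}$$

The first step is symmetrization. Let $Z_1',\dots,Z_n'$ be an independent sample. Define $\mathcal F'(s)$ like $\mathcal F_n(s)$, but with all $2n$ predictors as centers. Put
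$$D_i(f)=\chi_f(Z_i')-\chi_f(Z_i),\qquad W_i(f)=w_f(Z_i')+w_f(Z_i).$$
Given the original sample, $nP\chi_f$ and $nPw_f$ are the conditional expectations of the corresponding sums over the second sample. Moreover, $\mathcal F_n(s)\subset\mathcal F'(s)$. Exchanging $Z_i$ and $Z_i'$ preserves the joint law, the class $\mathcal F'(s)$ and $W_i$, and it changes the sign of $D_i$. Jensen's inequality therefore gives, for $\kappa>0$,
$$E\exp(\kappa\Delta)\le E\exp\Big[\kappa\sup_{f\in\mathcal F'(s)}\sum_i\Big\{\sigma_iD_i(f)-\frac a2W_i(f)\Big\}\Big].$$
Choose $\kappa=a/\{32(2s+B)\}$. By (10), $\kappa^2D_i^2\le\kappa(a/4)W_i$. Conditionally on both samples, Lemma 8 bounds the last expectation by $\exp(\kappa U)$, where
$$U=E_\sigma\sup_{f\in\mathcal F'(s)}\sum_i\Big\{\sigma_iD_i(f)-\frac a4W_i(f)\Big\}.$$

The second step is to bound $U$. Splitting the supremum between the two samples and applying (6) gives $U\le U_1+U_2$. Here
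$$U_1=E_\sigma\sup_{f\in\mathcal F'(s)}\sum_i\Big\{2\sigma_if(X_i)-\frac a4w_f(Z_i)\Big\},$$
and $U_2$ is the same expression for the second sample.

Let $f_*$ minimize $\sum_iw_f(Z_i)$ over $\mathcal F'(s)$. It exists by compactness and does not depend on $\sigma$. For $f\in\mathcal F'(s)$, the difference $h=f-f_*$ belongs to $\mathcal F'(2s)$, and (3) gives $\sum_i\omega_B(h(X_i))\le4\sum_iw_f(Z_i)$. Since $\sum_i\sigma_if_*(X_i)$ has mean zero,
$$U_1\le2E_\sigma\sup_{h\in\mathcal F'(2s)}\sum_i\Big\{\sigma_ih(X_i)-\frac a{32}\omega_B(h(X_i))\Big\}.$$
In $\mathcal H\oplus\mathbb R$, take $\phi_i=(K(X_i,\cdot),1)/\sqrt2$. Then $h(X_i)=\langle v,\phi_i\rangle$, where $v$ ranges over the convex hull of $4n+2\le n^3$ vectors of norm at most $2\sqrt2s$. Lemma 7 applies to $U_1$, and likewise to $U_2$. For all values of the two samples, we get
$$U\le\bar U:=C\big(s\sqrt{L\Lambda}/a+naB/\Lambda\big).$$

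By Markov's inequality, $\Delta\le\bar U+t/\kappa$ with probability at least $1-\exp(-t)$. Use this for both signs. Since $\hat f_n$ minimizes the empirical risk,
$$e(\hat f_n,f_n^{(s)})\le(P-P_n)\zeta_{\hat f_n}-(P-P_n)\zeta_{f_n^{(s)}},$$
and the lemma follows. □

**Proof of Theorem 1:** Write $\hat e=e(\hat f_n,f_n^{(s)})$, $\ell=\ell_{n,s}$ and $\tau_0=\min(\tau,1-\tau)$. We apply Lemma 9 with $B=0$ and with $g(x,y)$ equal to $y$ clipped to $[-s,s]$. For $|f|\le s$,
$$Pw_f\le E|Y-f(X)|\le R(f)/\tau_0.$$
Since $R(f_n^{(s)})\le R(0)\le1$, it follows that $Pw_{\hat f_n}+Pw_{f_n^{(s)}}\le(\hat e+2)/\tau_0$.

Let $u=s/\sqrt L$, and choose
$$a=\min\Big\{\frac{\tau_0}2,\sqrt{\frac{s(\ell+t)}n}\Big\},\qquad\Lambda=2\log(3+u)+\frac t{\sqrt L}.$$
We have
$$a^2n/L\le u\big\{\sqrt{\log(3+u)}+t/\sqrt L\big\}\le(3+u)^2(1+t/\sqrt L).$$
Hence $3+a\sqrt{n/L}\le2(3+u)(1+t/\sqrt L)\le\exp(\Lambda)$, as Lemma 9 requires. Also $L\Lambda=2\ell^2+t\sqrt L\le2(\ell+t)^2$. With probability at least $1-2\exp(-t)$, we obtain
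$$\hat e\le\frac a{\tau_0}(\hat e+2)+\frac{Cs(\ell+t)}{na}.$$
Because $a/\tau_0\le1/2$, this proves (2).

If $s\le n/L$, then $\ell\le\sqrt2L$ and $s\ell/n\le\sqrt2$. Integrating the tail bound (2) gives $E\hat e\le C\sqrt{s\ell/n}$.

It remains to recall the classical bound. We have $\mathcal F_n(s)\subset\mathcal B(s)$, and by the Cauchy–Schwarz inequality,
$$E_\sigma\sup_{f\in\mathcal B(s)}\frac1n\sum_i\sigma_if(X_i)\le s\sqrt{2/n}.$$
Symmetrization and (6), applied to $\rho_\tau(y-f(x))-\rho_\tau(y)$ over the fixed class $\mathcal B(s)$, give $E\hat e\le4s\sqrt{2/n}$. Taking the smaller of the two bounds proves (1). ■

## Appendix B. Proof of Theorem 3

We construct many kernel functions whose risks differ only through small changes in the distribution of $X$. Choosing a good one then requires solving several hard testing problems. Assume first that $s\le n/L$, and that $n$ is large.

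**Parameters.** Set
$$\bar s=\max(s,\sqrt L),\qquad m=\Big\lfloor\frac{16\bar s}{\sqrt L}\Big\rfloor,\qquad k=\Big\lceil\frac L{4\log m}\Big\rceil,$$
$$\eta=\frac\tau{64\bar s\sqrt k},\qquad\beta=\frac1{2\sqrt{\bar s}},\qquad\delta=\min\Big\{\frac12,\sqrt{\frac{\log m}{8n\eta}}\Big\}.$$
Then $m\ge16$, $k\le L$, $m^{k-1}\le n^{1/4}$ and $km\eta\le\tau/4$. We also have
$$n\eta\ge2m^{k-1},\qquad n\eta\ge\tau\log(m)/128.\tag{11}$$
Indeed, if $k=1$, then $n\eta\ge\tau L/64$ and $\log m\le2L$. If $k\ge2$, then $m<n^{1/4}$ and $\bar s\le m\sqrt L$, so $n\eta\ge\tau n^{3/4}/(64L)$. In both cases (11) holds for large $n$. Its second part implies $\delta\ge c\sqrt{\log(m)/(n\eta)}$.

**The kernel and the distributions.** Let $\Theta=\{1,\dots,m\}^k$. Let $u_0$ and $u_{ij}$, for $i\le k$ and $j\le m$, be orthonormal vectors. Choose distinct points in $\mathbb R^p$ with the following features and, for each $\theta\in\Theta$, the following masses.

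| Point | Feature $\phi$ | Mass under $P_\theta$ | $Y$ |
|---|---|---|---|
| $x_+$ | $\beta u_0/2$ | $1-\tau$ | 1 |
| $x_{ij}$ | $u_{ij}$ | $\eta(1-\delta\mathbf 1\{\theta_i=j\})$ | 0 |
| $z_\vartheta$, $\vartheta\in\Theta$ | $\beta u_0+(2k)^{-1/2}\sum_iu_{i\vartheta_i}$ | $\eta m^{1-k}$ | 0 |
| $x_0$ | $0$ | the remainder | 0 |

The remainder is at least $\tau/2$ and does not depend on $\theta$. Put $\phi=0$ at all other points, and let $K(x,x')=\langle\phi(x),\phi(x')\rangle$. All features have norm at most 1, so $K$ is a kernel.

**A linear lower bound on the risk.** Define
$$\Gamma_\theta(f)=\tau f(x_+)-\sum_{x\ne x_+}P_\theta(X=x)f(x).$$
Since $\rho_\tau(u)=\max\{\tau u,(\tau-1)u\}$,
$$R(f)\ge(1-\tau)\{\tau-\Gamma_\theta(f)\}.\tag{12}$$
Equality holds if $f\ge0$ and $f(x_+)\le1$. In particular, it holds for $f_\theta=sK(z_\theta,\cdot)$, because $f_\theta(x_+)=s\beta^2/2\le1/8$.

The functional $\Gamma_\theta$ vanishes on constants. On kernel functions, $\Gamma_\theta(K(x,\cdot))=\langle\mu_\theta,\phi(x)\rangle$, where
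$$\mu_\theta=\beta(\tau/2-m\eta)u_0-\eta\sum_{i,j}\big\{1+(2k)^{-1/2}-\delta\mathbf 1\{\theta_i=j\}\big\}u_{ij}.$$
Let $A=\beta^2(\tau/2-m\eta)$ and $\gamma=A-\eta(\sqrt{k/2}+1/2)$. Then $A\ge\beta^2\tau/4=4\eta\sqrt k$, so $\gamma\ge A/2\ge2\eta$. Direct calculation gives
$$\langle\mu_\theta,\phi(x_+)\rangle=A/2\in[0,\gamma],\qquad|\langle\mu_\theta,\phi(x_{ij})\rangle|\le2\eta\le\gamma,$$
$$\langle\mu_\theta,\phi(z_\vartheta)\rangle=\gamma+\frac{\eta\delta}{\sqrt{2k}}\sum_{i=1}^k\mathbf 1\{\vartheta_i=\theta_i\}.$$

Write $\bar f=b+\sum_l\alpha_lK(X_l,\cdot)$. Let $q_i(j)$ be the sum of $|\alpha_l|/s$ over those $l$ for which $X_l=z_\vartheta$ with $\vartheta_i=j$. Then $\sum_jq_i(j)\le1$, and
$$\Gamma_\theta(\bar f)\le s\gamma+\frac{s\eta\delta}{\sqrt{2k}}\sum_iq_i(\theta_i).$$
Let $\Omega_\theta$ be the event that $z_\theta$ is observed. On this event $f_\theta\in\mathcal F_n(s)$. Off this event the estimation error is still nonnegative. Thus (12) gives
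$$e(\bar f,f_n^{(s)})\ge(1-\tau)\frac{s\eta\delta}{\sqrt{2k}}\sum_{i=1}^k\big\{1-q_i(\theta_i)-\mathbf 1_{\Omega_\theta^c}\big\}.\tag{13}$$
By (11), $\Pr(\Omega_\theta^c)\le\exp(-2)<1/4$.

**Testing.** We use Fano's inequality (see Tsybakov, 2009). If $m$ equally likely distributions have pairwise Kullback–Leibler divergences at most $D$, then any randomized test identifies the true one with probability at most $(D+\log2)/\log m$.

If $\theta$ and $\theta'$ differ in one coordinate, the divergence between the laws of the samples is
$$n\eta\delta\log\frac1{1-\delta}\le2n\eta\delta^2\le\frac14\log m.$$
Let $\theta$ be uniform on $\Theta$, and condition on all its coordinates except the $i$th. Complete $q_i$ to a probability vector and regard it as a randomized test. Since $m\ge16$, we obtain $Eq_i(\theta_i)\le1/2$.

Averaging (13) now shows that, for some $\theta$,
$$E\,e(\bar f,f_n^{(s)})\ge c\,s\eta\delta\sqrt k\ge c\,s\sqrt{\frac{k\eta\log m}n}\ge c\,s\sqrt{\frac{\sqrt{L\log m}}{\bar sn}}\ge c\,s\sqrt{\frac{\ell_{n,s}}{\bar sn}}.$$
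The last step uses $m\ge3+s/\sqrt L$. If $s\ge\sqrt L$, the final expression is $c\sqrt{s\ell_{n,s}/n}$. Otherwise it is at least $cs/\sqrt n$. This proves the theorem for $s\le n/L$.

For $s>s_0=n/L$, use the construction for $s_0$ and multiply the kernel by $s_0/s$. In terms of the unscaled kernel, every member of $\mathcal F_n(s)$ has $\sum_l|\alpha_l|\le s_0$, and $f_\theta$ is still available on $\Omega_\theta$. The argument never used the size of $b$, so it applies unchanged. ■

## Appendix C. Proof of Theorem 4

Let $d=f(x)-f_{\rm true}(x)$. The conditional excess risk at $x$ equals
$$\int_0^d\{F_x(f_{\rm true}(x)+v)-\tau\}\,dv.$$
The integrand has the sign of $v$. By Assumption A and monotonicity, its absolute value is at least $c_0\min(|v|,1)$. Hence
$$e(f,f_{\rm true})\ge\frac{c_0}2E\,\omega_1\big(f(X)-f_{\rm true}(X)\big).\tag{14}$$

Apply Lemma 9 with $B=1$, with $g$ equal to $f_{\rm true}$ clipped to $[-s,s]$, and with
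$$a=c_0/6,\qquad\Lambda=2L+\{n^2/(s^2L)\}^{1/3}.$$
This choice is allowed because $\log(3+\sqrt n)\le2L$. For $|f|\le s$, clipping can only decrease the distance to $f$. Thus (14) gives $aPw_f\le e(f,f_{\rm true})/3$.

Writing $\hat e=e(\hat f_n,f_n^{(s)})$ and $D=e(f_n^{(s)},f_{\rm true})$, we obtain
$$\hat e\le\frac{\hat e+2D}3+C\Big\{\frac{s\sqrt{L\Lambda}+st}n+\frac1\Lambda\Big\}\le\frac{\hat e+2D}3+C\Big\{\Big(\frac{s^2L}{n^2}\Big)^{1/3}+\frac{s(L+t)}n\Big\}.$$
Solving for $\hat e$ and adding $D$ completes the proof. ■

## Appendix D. Proof of Theorem 5

Let $z_\tau$ be the standard normal $\tau$-quantile, let $\nu=1/(2+2|z_\tau|)$, and take $\varepsilon\sim N(-\nu z_\tau,\nu^2)$. The $\tau$-quantile of $\varepsilon$ is zero, and $E|\varepsilon|\le1/2$. Assumption A holds with $c_0$ depending only on $\tau$.

Both parts use Assouad's method (see Tsybakov, 2009). Suppose that the points $x_1,\dots,x_m$ each have mass at least $1/(2m)$. Suppose also that functions $\psi_j$ satisfy $\psi_j(x_l)=\mathbf 1\{j=l\}$ and $E\psi_j(X)^2=1/m$. For $\theta\in\{\pm1\}^m$, take
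$$f_{\rm true}=f_\theta=h\sum_j\theta_j\psi_j,\qquad\text{where }0<h\le1\text{ and }h^2\le\frac{\nu^2m}{4n}.\tag{15}$$

Changing one sign gives a Kullback–Leibler divergence of $2nh^2/(m\nu^2)\le1/2$ between the laws of the samples. By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $\theta$, the sign of $\bar f(x_j)$ therefore differs from $\theta_j$ with probability at least $1/4$. On that event, $|\bar f(x_j)-f_\theta(x_j)|\ge h$. By (14), some $\theta$ satisfies
$$E\,e(\bar f,f_\theta)\ge c_0h^2/16.\tag{16}$$

For part (a), set
$$k=\lceil L/8\rceil,\qquad J=\Big\lceil\Big(\frac{4s^2n}{\nu^2k^2}\Big)^{1/3}\Big\rceil,\qquad m=Jk,\qquad h=\frac s{J\sqrt k}.$$
Give the points $x_j$ orthonormal features $u_j$ and masses $1/(2m)$. Split the indices into $J$ blocks of size $k$. For each block $I$ and each $\vartheta\in\{\pm1\}^I$, add a point with feature $k^{-1/2}\sum_{j\in I}\vartheta_ju_j$ and mass $1/(2J2^k)$. Let the feature map $\phi$ be zero elsewhere, and put
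$$K(x,x')=\langle\phi(x),\phi(x')\rangle,\qquad\psi_j=\langle u_j,\phi(\cdot)\rangle.$$

Then $E\psi_j(X)^2=1/(2m)+1/(2Jk)=1/m$. For large $n$, condition (15) holds, $h^2$ is of order $(s^2L/n^2)^{1/3}$, and $|f_\theta|\le h\sqrt k\le1/2$. In particular, $E|Y|\le1$.

The function $f_\theta$ is a sum of $J$ kernel functions centered at added points, each with coefficient $h\sqrt k=s/J$. For large $n$ there are $J2^k\le n^{4/5}$ added points. All of them are observed with probability at least $1-n^{4/5}\exp(-n^{1/5}/2)\ge1-1/n$, and then $f_\theta\in\mathcal F_n(s)$. Part (a) follows from (16).

For part (b), let $m=\lceil2s\sqrt n/\nu\rceil$ and $h=s/\sqrt{2m}$. Then (15) holds, $h\le1/2$, and $h^2\ge\nu s/(6\sqrt n)$. Take $X$ uniform on $m$ points so far apart that their Gram matrix satisfies $G\succeq I/2$. Let the $\psi_j$ be the interpolants in the span of the corresponding kernel functions. We have $E|Y|\le1$ and
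$$\|f_\theta\|_{\mathcal H}^2=h^2\theta^TG^{-1}\theta\le2mh^2=s^2.$$
Thus $f_\theta\in\mathcal B(s)$, and (16) proves part (b). ■

## Appendix E. Proof of Corollary 6

For $\hat f_n$, sufficiency follows from Theorem 1. If $s_n$ is not $o(n/\log n)$, then $r_n(\min(s_n,n/\log n))$ is bounded away from zero along a subsequence, and Theorem 3 applies.

For $\tilde f_n$, sufficiency follows from the classical bound at the end of Appendix A, which holds over all of $\mathcal B(s)$. Necessity follows from Theorem 5(b), applied along a subsequence with radius $\min(s_n,\sqrt n)$. ■
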